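\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\Cx}{\mathfrak{C}}
\newcommand{\Res}{\mathcal{R}}

\title{The Minimax Risk of Conditional Mean Embeddings\\ under Smooth Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the conditional mean embedding (CME) of $X$ given $Z\in[0,1]^d$ can be estimated when $X=g(Z,U)$, the mechanism $g$ is $s$-H\"older in $Z$, and the independent noise $U$ is arbitrary. No density or source condition is assumed. We find the minimax risk up to constants for the Gaussian kernel, uniformly over bandwidths in $(0,1]$, and up to one logarithm for every mixture of Gaussian kernels. For Mat\'ern kernels the rate has three regimes, one of which has no counterpart in mean regression. Vector-valued ridge regression can miss the optimal rate by a power of the sample size, whichever operator-valued kernel is used. Minimising the same loss over mixtures of mechanisms is optimal when $s>d/2$, a multiscale version is optimal for all $s$, and a polynomial-time version loses only logarithms. We also obtain rates for estimating conditional discrepancy and conditional dependence.
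\end{abstract}

\section{Introduction}
Representing a probability distribution by a mean element in a reproducing kernel Hilbert space (RKHS) is a standard tool in testing, inference and generative modelling \citep{gretton,muandet}. Much of its appeal lies in how little it asks of the distribution. With a bounded kernel, $n$ samples estimate the embedding with squared error $O(1/n)$, in any dimension and with or without a density.

The conditional version was introduced as an operator between RKHSs \citep{song}, and the existence of that operator is a restrictive assumption \citep{klebanov}. Park and Muandet \citep{park} removed it by defining the conditional mean embedding (CME) as a Bochner conditional expectation. They estimated it by vector-valued ridge regression, following \citep{grunewalder}, and proved universal consistency and a rate $n^{-1/4}$ in the well-specified case. They left optimal rates open, and suggested that other operator-valued kernels could be useful. Optimal rates under source conditions were later found by Li et al.\ \citep{li}.

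A source condition, however, is again a hypothesis about the embedding relative to a kernel on the conditioning space, and it can be blind to simple structure in the data. If $X=Z/2$ and the output kernel is Laplacian, then the CME is only $\frac12$-H\"older in $z$. A modeller would more naturally assume a structural equation $X=g(Z,U)$ that is smooth in $Z$, and say nothing about the noise $U$. This paper determines the minimax risk of the CME under that assumption. For $s$-H\"older mechanisms on $[0,1]^d$ with $s\ge1$, and the Mat\'ern kernel of order $\nu$, the squared error is of order $n^{-a}$, where
\[
a=\min\left\{\frac{2s}{2s+d},\ \ \frac{(2\nu+d+1)s-d}{(2d+1)s-d},\ \ \frac{2\nu s}{d}\right\},
\]
up to a logarithm if the minimum is tied. The dimension of $X$ does not appear. To our knowledge, the middle exponent is new. It arises because smooth curves with many different slopes can pass through the same point.

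We also show that the usual estimators do not attain this rate. With the Laplacian kernel and $d=s=4$, the optimal rate is $n^{-5/8}$. The estimator of \citep{park} cannot do better than $n^{-1/5}$, and no operator-valued kernel takes it beyond $n^{-1/4}$. The surrogate loss of \citep{park} does give the optimal rate when it is minimised over mixtures of mechanisms. Rates for their measures of conditional discrepancy and dependence follow.

The proofs are in Appendix \ref{Sproofs}, using tools developed in Appendices \ref{Sapprox} and \ref{Soffset}.

\section{Preliminaries}
Throughout, $Z$ takes values in $\mathcal Z=[0,1]^d$ and $X$ in $\R^m$, and we observe $n\ge2$ independent copies $(Z_i,X_i)$. We fix $s>0$ and $B\ge1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,d,m,B$, unless we say otherwise. The norm $\|\cdot\|_2$ refers to Lebesgue measure. A \emph{dyadic number} is an integer power of $2$.

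\subsection{Radial kernels}
Write $\kappa_\delta(x)=\exp(-|x|^2/\delta^2)$. We identify a translation-invariant kernel with the corresponding function of $x-x'$, and call $k$ \emph{radial} if
\begin{equation}\label{Eradial}
k(x,x')=\int_0^\infty\kappa_\delta(x-x')\,\tau(d\delta)
\end{equation}
for a probability measure $\tau$ on $(0,\infty)$. Up to normalisation and an additive constant, these are all the continuous functions of $|x-x'|$ that are positive definite in every dimension \citep{schoenberg}.

The Mat\'ern kernel of order $\nu>0$ is obtained when $\delta^2/4$ has the Gamma$(\nu,1)$ distribution. Then $\tau$ has a density of order $\delta^{2\nu-1}$ on $(0,1]$, and the spectral density of $k$ is proportional to $(1+|\xi|^2)^{-\nu-m/2}$. The case $\nu=\frac12$ is the Laplacian kernel.

\subsection{Conditional mean embeddings and the surrogate loss}
Let $\Hk$ be the RKHS of $k$ on $\R^m$.
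\begin{definition}[{\citep[Definition 3.1, Theorem 4.1]{park}}]
The \emph{CME} of $X$ given $Z$ is the Bochner conditional expectation $\E[k(X,\cdot)\mid Z]$. It equals $F_{X|Z}(Z)$ for a measurable function $F_{X|Z}:\mathcal Z\to\Hk$.
\end{definition}
As in \citep{park}, the loss of $F:\mathcal Z\to\Hk$ and its empirical surrogate are
\[
\mathcal E(F)=\int\|F(z)-F_{X|Z}(z)\|_\Hk^2\,P_Z(dz),\qquad
\hat{\mathcal E}_n(F)=\frac1n\sum_{i=1}^n\|k(X_i,\cdot)-F(Z_i)\|_\Hk^2 .
\]

\subsection{H\"older classes}
Let $q=\lceil s\rceil-1$. For $g:\mathcal Z\to\R^m$, let $\|g\|_{C^s}$ be the largest of the supremum norms of the partial derivatives of order at most $q$ and the $(s-q)$-H\"older constants of those of order $q$. Here we use the maximum norm on $\R^d$ and $\R^m$. Put
\[
\G=\{g:\|g\|_{C^s}\le1\},\qquad p=\frac ds,\qquad D=\max\{d-p,0\}.
\]
The set $\G$ is compact in the supremum norm. For $0<u\le1$ it has a $u$-net of log-cardinality $O(u^{-p})$ \citep{kolmogorov}.

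\section{Smooth mechanisms and minimax rates}
\begin{definition}\label{Dmodel}
The class $\mathcal P_s$ consists of the laws of $(Z,G(Z))$, where $Z$ has a density with values in $[1/B,B]$, and $G$ is a random element of $\G$, independent of $Z$, with an arbitrary law $\Pi$.
\end{definition}
This is the equation $X=g(Z,U)$ with $G=g(\cdot,U)$. It contains bounded additive and multiplicative noise models, random coefficient models, and mixtures of any number of regression curves. The conditional laws may be discrete, singular or continuous, and $\Pi$ is not identifiable. The CME is
\[
F_\Pi(z)=\int k(g(z),\cdot)\,\Pi(dg).
\]
We study the minimax risk $\Mn(k)=\inf_{\hat F}\sup_{\mathcal P_s}\E\,\mathcal E(\hat F)$, where the infimum is over all estimators. It is governed by one function. For $0<\delta\le1$, set
\begin{equation}\label{Erho}
\begin{gathered}
\rho_n(\delta)=\min\left\{1,\ T^{\theta}+\min\Big(\frac{\delta^{-d}}n,\ T^\beta\Big)\right\},\\
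\text{where}\quad T=\frac{\delta^{-p}}n,\qquad\theta=\frac{2}{2+p},\qquad\beta=\frac{D+1}{2D+1}.
\end{gathered}
\end{equation}
For $\delta>1$, set $\rho_n(\delta)=\rho_n(1)$.

\begin{theorem}[Gaussian kernels]\label{Tgauss}
For all $n\ge2$ and $0<\delta\le1$, we have $\Mn(\kappa_\delta)\asymp\rho_n(\delta)$. The constants depend on neither $n$ nor $\delta$.
\end{theorem}
In particular, uniformly consistent estimation at bandwidth $\delta_n\le 1$ is possible exactly when $n\delta_n^{d/s}\to\infty$. For a radial kernel, write $\bar\rho_n(k)=\int\rho_n\,d\tau$.

\begin{theorem}[Radial kernels]\label{Tradial}
For every radial kernel $k$ there is $c_k>0$ such that
\[
c_k\,\bar\rho_n(k)/\log n\ \le\ \Mn(k)\ \lesssim\ \bar\rho_n(k).
\]
\end{theorem}

\begin{theorem}[Mat\'ern kernels]\label{Tmatern}
Let $k$ be the Mat\'ern kernel of order $\nu$, and let $a$ be the smallest of
\[
a_1=\frac{2s}{2s+d},\qquad a_2=\frac{2\nu+D+1}{d+D+1},\qquad a_3=\frac{2\nu s}{d}.
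\]
If only one of the three equals $a$, then $\Mn(k)\asymp n^{-a}$. Otherwise, $n^{-a}\lesssim\Mn(k)\lesssim n^{-a}\log n$. The constants may depend on $\nu$.
\end{theorem}

The exponent $a_1$ is that of estimating the conditional mean \citep{stone}, and $a_3$ is that of interpolating one noiseless curve. For the Laplacian kernel, $a=a_3$ when $s\le d/2$. When $s>d/2$, we have $a=a_1$ if $D(2-p)\le2$, and $a=a_2$ otherwise. So for each $d\ge2$, the middle regime holds for all sufficiently smooth mechanisms. For $d=2$, it begins at $s=2+\sqrt2$.

The origin of $\beta$, and hence of $a_2$, can be described informally. Confine the mechanisms to a band of height $M\delta$. Over a cell of side $\delta^{1/s}$, about $M$ heights and $M^D$ slopes can be told apart at resolution $\delta$. Spread the mass evenly over these $M^{D+1}$ curves, and move each by $\delta$, independently on every cell. This changes the CME by $M^{-(D+1)}$ in squared norm. The moves cannot be recovered from the data once $M^{2D+1}T\ge1$, which gives $T^\beta$. The band must also satisfy $M\delta\le1$, and $a_2$ comes from the bandwidth at which it fills the whole range.

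\subsection{Comparison with existing results}
The rates of \citep{park,grunewalder,li} assume that $z\mapsto F_{X|Z}(z)$ lies in a vector-valued RKHS or an interpolation space, and ridge regression is optimal under the assumptions of \citep{li}. Similarly, Pic et al.\ \citep{pic} assume that the conditional distribution function is H\"older in $z$, of order at most one, as an $L^2$-valued map. They show that local averaging is then optimal for the Cram\'er distance. These hypotheses measure the smoothness of the embedding. On $\mathcal P_s$, that smoothness is capped by the output kernel however large $s$ is.

Related results for Wasserstein loss assume that the conditional law is Lipschitz or H\"older in $z$ \citep{benezet,parkmoon}. Closest in form is the work of Tang and Yang \citep{tang}. They obtain three-term rates, in H\"older integral probability metrics, for smooth conditional densities on manifolds that move smoothly with $z$. Their regression and support terms have the same origins as $a_1$ and $a_3$. Their remaining term is a density estimation rate, which depends on the dimension of the support and is different from $a_2$.

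Fitting a conditional generator by minimising a kernel score is known, for the energy score, as engression \citep{shen}. Recent analyses \citep{chai,huang,chen} treat neural generators, which must approximate the mechanism in its noise argument as well as in $z$. Definition \ref{Dmodel} allows noise of any dimension, entering in any measurable way.

Our proofs use several classical ideas: offset empirical processes \citep{liang}, chaining, Assouad's method \citep{tsybakov}, and the almost orthogonality of tubes with different directions \citep{cordoba}. Gaps between linear and nonlinear estimators are familiar from \citep{donoho}. The main new step is the combination of Lemmas \ref{Lcrossing} and \ref{Llatent}, described below.

\section{Empirical estimates}
The simplest estimate minimises the surrogate loss over the model, with no penalty:
\begin{equation}\label{Eerm}
\hat F^{\mathrm{erm}}=F_{\hat\Pi},\qquad\hat\Pi\in\operatorname*{arg\,min}_{\Pi\text{ on }\G}\hat{\mathcal E}_n(F_\Pi).
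\end{equation}
The objective is convex and continuous on a compact metrisable set, so a measurable minimiser exists.

To cover rough mechanisms as well, we treat the scales of the kernel separately. Let $j_*$ be the least integer with $2^{-j_*}\le n^{-1/p}$, and partition the bandwidths into
\[
I_0=(1,\infty),\qquad I_j=(2^{-j},2^{1-j}]\quad(0<j<j_*),\qquad I_{j_*}=(0,2^{1-j_*}].
\]
Write $k=\sum_j\tau(I_j)k_j$, where $k_j$ is the normalised part of \eqref{Eradial} from $I_j$, and terms of weight zero are dropped. For $j<j_*$, let $\G_j\subset\G$ be a smallest $\varepsilon$-net, where $\varepsilon=\delta T^{\theta/2}$ is evaluated at $\delta=2^{-j}$. Let $\hat\Pi_j$ minimise the surrogate loss of the kernel $k_j$ over the laws on $\G_j$. Define
\begin{equation}\label{Ems}
\hat F^{\mathrm{ms}}(z)=\sum_{j<j_*}\tau(I_j)\int k_j(g(z),\cdot)\,\hat\Pi_j(dg).
\end{equation}

\begin{theorem}\label{Tupper}
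The following hold uniformly over $\mathcal P_s$ and over all radial kernels $k$.
\begin{enumerate}
\item[(i)] For every $s>0$, $\E\,\mathcal E(\hat F^{\mathrm{ms}})\lesssim\bar\rho_n(k)$.
\item[(ii)] If $s>d/2$, then $\E\,\mathcal E(\hat F^{\mathrm{erm}})\lesssim\bar\rho_n(k)$.
\item[(iii)] For every $s>0$, a variant of \eqref{Ems} uses $n^{O(1)}$ arithmetic operations and evaluations of the kernels $k_j$, and has risk $\lesssim\bar\rho_n(k)(\log n)^{O(1)}$.
\end{enumerate}
\end{theorem}

In the proof, we attach to each observation its unobserved mechanism $G_i$, and smooth the loss along that curve. The smoothed part has a variance that does not depend on the dimension of $\Hk$. The remainder is a mixture of the high-frequency parts of the functions $z\mapsto\kappa_\delta(g(z)-g'(z))$. Such a function varies quickly only where two curves cross at a large angle, and smooth curves cannot do this often. Only the analysis uses the $G_i$.

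\subsection{Limits of vector-valued ridge regression}
Call an estimator \emph{additive} if $\hat F(z)=\sum_{i=1}^nU_i(z,X_i)$, where the $\Hk$-valued measurable maps $U_i$ may depend on $Z_1,\dots,Z_n$. Say that it has \emph{scalar weights} if $U_i(z,x)=W_i(z)k(x,\cdot)$ with $W_i(z)\in\R$. By the representer theorem \citep{micchelli}, ridge regression with any operator-valued kernel is additive. The estimator of \citep{park} has scalar weights, as do nearest neighbours and local polynomials. Tuning parameters may depend on $n$, $s$ and the $Z_i$, but not on the $X_i$.

\begin{theorem}\label{Tlinear}
For every $s>0$, the worst-case risk over $\mathcal P_s$ is at least a constant times
\begin{enumerate}
\item[(i)] $\min\{1,\delta^{-d}/n\}$, for additive estimators and the kernel $\kappa_\delta$ with $\delta\le1$;
\item[(ii)] $n^{-2\nu/d}$, for additive estimators and the Mat\'ern kernel of order $\nu$;
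\item[(iii)] $n^{-2\nu/(2\nu+d)}$, for scalar weights and the Mat\'ern kernel of order $\nu$.
\end{enumerate}
The constants in (ii) and (iii) may depend on $\nu$.
\end{theorem}
Suppose that $s>1$. By Theorem \ref{Tmatern}, scalar weights lose a power of $n$ whenever $\nu<s$. All additive estimators do so whenever $\nu<sd/(2s+d)$, which includes the Laplacian kernel for every $d\ge2$. When $s>d/2$, the optimal rate for the Laplacian kernel is faster than $n^{-1/2}$ in every dimension, while additive estimators cannot beat $n^{-1/d}$.

\section{Conditional discrepancy and conditional dependence}
Park and Muandet \citep{park} define the maximum conditional mean discrepancy and the Hilbert--Schmidt conditional independence criterion through the functions
\[
\mathrm{MCMD}(z)=\|F_{X|Z}(z)-F_{X'|Z'}(z)\|,\qquad
\mathrm{HSCIC}(z)=\|F_{XY|Z}(z)-F_{X|Z}(z)\otimes F_{Y|Z}(z)\|.
\]
Here $X$ and $X'$ are embedded with a kernel $k$, the Euclidean variable $Y$ with a kernel $k'$, and $(X,Y)$ with $k\otimes k'$.
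\begin{corollary}\label{Ccriteria}
Let $k$ and $k'$ be radial. If $(Z,X)$ and $(Z',X')$ satisfy Definition \ref{Dmodel}, then $n$ samples of each estimate the MCMD with expected squared $L^2(P_Z)$ error $O(\bar\rho_n(k))$. If $(Z,(X,Y))$ satisfies Definition \ref{Dmodel}, then the HSCIC can be estimated with error $O(\bar\rho_n(k)+\bar\rho_n(k'))$ in the same sense.
\end{corollary}
We do not claim that these two bounds are optimal.

\section{Conclusion}
Smoothness of the mechanism in the conditioning variable is enough to determine the minimax risk of the CME, with no assumption on the embedding itself. The surrogate loss of \citep{park} attains this risk, but in general only with an estimator that is nonlinear in the output features. Several questions remain. Our estimators use the value of $s$, the constants depend on $m$, and the polynomial in Theorem \ref{Tupper}(iii) has high degree. We also leave open the logarithmic gaps in Theorems \ref{Tradial} and \ref{Tmatern}, and the rate when $P_Z$ is arbitrary.

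\appendix
\section{Approximation of Kernels along Smooth Curves}\label{Sapprox}
We need two estimates for a kernel evaluated along the difference of two mechanisms. The first expresses the fact that steep crossings are rare.

\begin{lemma}\label{Lcrossing}
Let $s>1$, and let $K$ be the least integer with $2K>s/(s-1)$. Let $0<\delta\le1$, and let $\ell$ be dyadic with $t=\ell^s/\delta\le1$. Let $A$ be the orthogonal projection of $L^2(\mathcal Z)$ onto the functions that are polynomials of degree at most $qK$ in each variable on each dyadic cube of side $\ell$. If $\|h\|_{C^s},\|\tilde h\|_{C^s}\le2$ and $u=\|h-\tilde h\|_\infty/\delta\le3$, then
\begin{align*}
\|(I-A)\kappa_\delta(h)\|_2&\lesssim t+t^{1/(2s-2)},\\
\|(I-A)(\kappa_\delta(h)-\kappa_\delta(\tilde h))\|_2&\lesssim t+u\,t^{1/(2s-2)}.
\end{align*}
Moreover, $\|A\|_{\infty\to\infty}\lesssim1$ and $\|A\|_{\mathrm{HS}}^2\lesssim\ell^{-d}$.
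\end{lemma}
\begin{proof}
The last two bounds follow by rescaling a cube and by counting dimensions. The operator $A$ is a product of projections $A_j$, each acting in one variable, and $\|(I-A)f\|_2\le\sum_j\|(I-A_j)f\|_2$. By Fubini's theorem, we may assume that $d=1$.

Let $\psi$ be $\kappa_1$ or one of its first partial derivatives. Let $w$ be a scalar function with $|w|\le u\le3$ that is within $O(t)$ of a polynomial of degree $q$ on each grid interval. We show that
\begin{equation}\label{Eproduct}
\|(I-A)(w\,\psi(h/\delta))\|_2\lesssim t+u\,t^{1/(2s-2)}.
\end{equation}
The first claim is the case $w=1$. The second follows from the identity
\[
\kappa_\delta(h)-\kappa_\delta(\tilde h)=\sum_{i=1}^m\int_0^1\frac{h_i-\tilde h_i}{\delta}\,\partial_i\kappa_1\Big(\frac{\alpha h+(1-\alpha)\tilde h}{\delta}\Big)\,d\alpha .
\]

\emph{Local approximation.} For a closed grid interval $Q$, let $a_Q=\min_Q|h|_\infty/\delta$, attained at $z_Q$. Let $o_Q$ be the largest oscillation on $Q$ of a coordinate of $h/\delta$. We claim that $w\psi(h/\delta)$ is, on $Q$, within
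\begin{equation}\label{Elocal}
O\big(t+u\min(1,o_Q)^K(1+a_Q)^{-2}\big)
\end{equation}
of a polynomial of degree $qK$. If $o_Q>1$, take the zero polynomial. Otherwise, expand $\psi$ to degree $K-1$ about $h(z_Q)/\delta$. The remainder is $O(o_Q^K(1+a_Q)^{-2})$, because the derivatives of $\psi$ decay rapidly. Then replace $h$ and $w$ by their approximating polynomials. The coefficients and arguments of the expansion are bounded, so this costs $O(t)$.

\emph{Counting crossings.} We next show that, for $0<\lambda\le1\le a$,
\begin{equation}\label{Ecount}
\ell\cdot\#\{Q:o_Q\ge\lambda,\ a_Q\le a\}\lesssim a\,\lambda^{-s/(s-1)}\,t^{1/(s-1)}.
\end{equation}
Put $\sigma=\lambda\delta/(2\ell)$. On a counted interval, some coordinate $h_i$ moves by $\lambda\delta/2$ from $h_i(z_Q)$. Apply the mean value theorem between $z_Q$ and the nearest point where this happens. It gives a point of $Q$ in
\[
E_i=\{z:|h_i(z)|\le2a\delta,\ |h_i'(z)|\ge\sigma\}.
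\]
This set is empty unless $\sigma\le2$. In that case, divide $[0,1]$ into $O(\sigma^{-1/(s-1)})$ pieces, on each of which $h_i'$ is within $\sigma/4$ of a polynomial of degree $q-1$. On one piece, the set where this polynomial has modulus at least $3\sigma/4$ contains the points of $E_i$ and consists of $O(1)$ intervals. On each of those intervals, $h_i$ is monotone with $|h_i'|\ge\sigma/2$. The condition $|h_i|\le2a\delta$ therefore cuts out a subinterval of length at most $8a\delta/\sigma=16a\ell/\lambda$. Hence $E_i$ meets $O(\sigma^{-1/(s-1)}a/\lambda)$ grid intervals, which is \eqref{Ecount}.

Finally, group the intervals by the dyadic sizes of $\min(1,o_Q)$ and $1+a_Q$. Since $2K>s/(s-1)$, \eqref{Ecount} gives
\[
\sum_Q\ell\min(1,o_Q)^{2K}(1+a_Q)^{-4}\lesssim t^{1/(s-1)}.
\]
Together with \eqref{Elocal} and the best approximation property of $A$, this proves \eqref{Eproduct}.
\end{proof}

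The second estimate treats one frequency at a time.

\begin{lemma}\label{Lwave}
Let $s>0$. For each integer $L\ge1$ there is an integral operator $A$ on $\mathcal Z$ with a bounded kernel, $\|A\|_{\infty\to\infty}\lesssim1$ and $\|A\|_{\mathrm{HS}}^2\lesssim L^d$, that has the following property. If $h$ is scalar, $\|h\|_{C^s}\le2$, $\omega\ge1$ and $L\ge C_0\omega$, then
\[
\|(I-A)e^{i\omega h}\|_\infty\lesssim\omega L^{-s}.
\]
Here $C_0\ge1$ is a constant.
\end{lemma}
\begin{proof}
Let $S_j$ be the orthogonal projection of $L^2[0,1]$ onto polynomials of degree at most $j$. The Ces\`aro means $L^{-1}\sum_{j<L}S_j$ are uniformly bounded on $L^\infty$. This is the zonal case of the classical boundedness of Ces\`aro means of order greater than $\frac12$ on the two-dimensional sphere \citep[Chapter 2]{daixu}. So $L^{-1}\sum_{j=L}^{2L-1}S_j$ is uniformly bounded on $L^\infty$. It fixes polynomials of degree at most $L$, and has rank $2L$ and eigenvalues in $[0,1]$. Let $A$ be its $d$-fold tensor power. By telescoping over the variables, it suffices to take $d=1$ and find a polynomial of degree $L$ within $O(\omega L^{-s})$ of $e^{i\omega h}$.

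The function $H(y)=h((1+\cos y)/2)$ is even and periodic, with $C^s$ norm $O(1)$. Let $\varphi$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Put $\varphi_L=L\varphi(L\,\cdot)$. Then $\varphi_L*e^{i\omega H}$ is a polynomial of degree at most $L$ in $\cos y$.

If $s\le1$, the error bound follows from $|e^{i\omega H(y+x)}-e^{i\omega H(y)}|\lesssim\omega|x|^s$. If $s>1$, write $H(y+x)=H(y)+H'(y)x+\pi(x)+O(|x|^s)$, where $\pi$ collects the Taylor terms of degrees $2,\dots,q$. Then
\[
e^{i\omega H(y+x)}=e^{i\omega(H(y)+H'(y)x)}\sum_{j=0}^{q}\frac{(i\omega\pi(x))^j}{j!}+O\big(\omega|x|^s+|\omega\pi(x)|^{q+1}\big).
\]
For $C_0$ large, the main term is a polynomial in $x$ times a wave of frequency less than $L/2$. Its integral against $\varphi_L$ is therefore its value $e^{i\omega H(y)}$ at $x=0$. The remainder contributes $O(\omega L^{-s}+(\omega L^{-2})^{q+1})$. This is $O(\omega L^{-s})$, since $1\le\omega\le L$ and $q+1\ge s$.
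\end{proof}

\section{Bounds for the Surrogate Loss}\label{Soffset}
Fix a law in $\mathcal P_s$ with mechanism law $\Pi_*$, and realise the data as $X_i=G_i(Z_i)$. Let $P$ be the law of $(Z,G)$, and $P_n$ the empirical law of the pairs $(Z_i,G_i)$.

Let $\kappa$ be a real, continuous, positive definite function with $\kappa(0)=1$ and feature map $\Phi$. Define $F_\Pi$ with this kernel, and put $\Delta=F_\Pi-F_{\Pi_*}$. The excess surrogate loss has two useful forms:
\begin{align}
e_\Pi(z,G)&=\|\Phi(G(z))-F_\Pi(z)\|^2-\|\Phi(G(z))-F_{\Pi_*}(z)\|^2\notag\\
&=\|\Delta(z)\|^2+2\langle F_{\Pi_*}(z)-\Phi(G(z)),\Delta(z)\rangle\label{Eform1}\\
&=\iint\kappa(g'(z)-g(z))\,\Pi(dg)\Pi(dg')-2\int\kappa(G(z)-g(z))\,\Pi(dg)+c(z,G),\label{Eform2}
\end{align}
where $c$ is bounded and does not depend on $\Pi$. By \eqref{Eform1}, $Pe_\Pi=\mathcal E(F_\Pi)$. For a class $\G'$ of bounded measurable functions $\mathcal Z\to\R^m$, compact in the supremum norm, define
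\[
\Cx(\kappa,\G')=\E\sup_{\Pi\text{ on }\G'}\Big[(P-P_n)e_\Pi-\tfrac12Pe_\Pi\Big].
\]
Suppose that $\hat\Pi$ minimises the surrogate loss over the laws on $\G'$ to within $\gamma$. Then $P_ne_{\hat\Pi}\le P_ne_\Pi+\gamma$ for each such law $\Pi$, and so
\begin{equation}\label{Eoracle}
\E\,\mathcal E(F_{\hat\Pi})\le2\Cx(\kappa,\G')+2\inf_{\Pi\text{ on }\G'}\mathcal E(F_\Pi)+2\gamma.
\end{equation}
We always have $\Cx\le8$. Also, $e_\Pi$ is linear in $\kappa$. Hence the value of $\Cx$ at a mixture of kernels is at most the mixture of its values.

\begin{lemma}[Smoothing along the latent mechanism]\label{Llatent}
Let $A$ be an integral operator on $\mathcal Z$ with a bounded kernel, and write $\Res h=(I-A)\kappa(h)$. Then
\[
\Cx(\kappa,\G')\lesssim\frac{\|A\|_{\mathrm{HS}}^2}n+\E\sup_{g,g'\in\G'}|(P-P_n)\Res(g'-g)|+\E\sup_{g\in\G'}|(P-P_n)\Res(G-g)|,
\]
where the functions on the right are evaluated at $Z$.
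\end{lemma}
\begin{proof}
Split $e_\Pi=Ae_\Pi+(I-A)e_\Pi$, with $A$ acting on $z$ while $G$ is held fixed. Define
\[
\zeta(z')=(P-P_n)A(Z,z'),\qquad\Xi(z')=(P-P_n)\big[A(Z,z')\big(F_{\Pi_*}(z')-\Phi(G(z'))\big)\big].
\]
Neither depends on $\Pi$. They are centred averages of independent terms, so $\E\|\zeta\|_2^2+\E\|\Xi\|_2^2\le5B\|A\|_{\mathrm{HS}}^2/n$. We have $\|\Delta(z')\|\le2$ and $\|\Delta\|_2^2\le B\,Pe_\Pi$. Hence \eqref{Eform1} gives
\begin{align*}
(P-P_n)Ae_\Pi&=\int\zeta(z')\|\Delta(z')\|^2dz'+2\int\langle\Xi(z'),\Delta(z')\rangle\,dz'\\
&\le2(\|\zeta\|_2+\|\Xi\|_2)\|\Delta\|_2\le\tfrac12Pe_\Pi+2B(\|\zeta\|_2+\|\Xi\|_2)^2.
\end{align*}
For $(I-A)e_\Pi$, use \eqref{Eform2} and bound the averages over $\Pi$ by suprema. The remaining term $(P-P_n)(I-A)c$ does not depend on $\Pi$ and has mean zero.
\end{proof}

For the rest of this appendix, fix $\delta\le1$ with $T\le1$, and put $\varepsilon=\delta T^{\theta/2}$. Then
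\begin{equation}\label{Ebalance}
\varepsilon^2/\delta^2=\varepsilon^{-p}/n=T^\theta.
\end{equation}
Let $j_1=\lfloor\log_2(\delta/\varepsilon)\rfloor$. Call $\G'$ \emph{admissible} if it has $u$-nets of log-cardinality $O(u^{-p})$ for all $u\le1$, and either $p<2$ or $\log|\G'|\lesssim\varepsilon^{-p}$.

\begin{lemma}\label{Lchain}
Let $\G'$ be admissible, $V\ge1$ and $v\ge0$. Suppose that, whenever $h,\tilde h\in(\G\cup\G')-\G'$ and $u=\|h-\tilde h\|_\infty/\delta\le3$,
\begin{align*}
\|\Res h\|_\infty&\le V,&\|\Res h-\Res\tilde h\|_\infty&\le Vu,\\
\|\Res h\|_2&\le\sqrt v+V\varepsilon/\delta,&\|\Res h-\Res\tilde h\|_2&\le u\sqrt v+V\varepsilon/\delta.
\end{align*}
Then
\[
\Cx(\kappa,\G')\lesssim\frac{\|A\|_{\mathrm{HS}}^2}{n}+VT^\theta+\sqrt{vT}\sum_{j=0}^{j_1}2^{j(p/2-1)}.
\]
\end{lemma}
\begin{proof}
Consider at most $e^H$ functions, where $H\ge1$, with $|f|\le b$ and $Pf^2\le\sigma^2$. Bernstein's maximal inequality \citep[Lemma 19.33]{vaart} bounds $\E\max|(P-P_n)f|$ by $O(\sigma\sqrt{H/n}+bH/n)$. Hoeffding's bounds it by $O(b\sqrt{H/n})$.

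We chain each supremum in Lemma \ref{Llatent} along $2^{-j}\delta$-nets contained in $\G'$. The starting terms ($j=0$) and the increments at level $j\ge1$ satisfy
\[
H/n\lesssim2^{jp}T,\qquad b\lesssim2^{-j}V,\qquad\sigma\lesssim2^{-j}\sqrt v+V\varepsilon/\delta.
\]
For the last bound we used that $Z$ is independent of $G$ and has density at most $B$. By Bernstein's inequality, the levels $j\le j_1$ contribute at most a constant times
\[
\sqrt{vT}\sum_{j\le j_1}2^{j(p/2-1)}+V\frac\varepsilon\delta\sqrt{\frac{\varepsilon^{-p}}n}+V\frac{\varepsilon^{-p}}n.
\]
By \eqref{Ebalance}, each of the last two terms equals $VT^\theta$.

For the rest of the chain we use Hoeffding's inequality. If $p<2$, the levels $j>j_1$ contribute $\lesssim V\sqrt T\sum_{j>j_1}2^{j(p/2-1)}\lesssim VT^\theta$. If $\log|\G'|\lesssim\varepsilon^{-p}$, we end with a single increment. It has $b\lesssim V\varepsilon/\delta$ and $H\lesssim\varepsilon^{-p}$, so it also contributes $O(VT^\theta)$.
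\end{proof}

\begin{proposition}\label{Poffset}
Let $\G'\subset\G$ be admissible. Let $\kappa$ be any mixture of functions $x\mapsto\kappa_\delta(\Sigma x)$, where $\Sigma$ is diagonal with entries in $[0,1]$. Then $\Cx(\kappa,\G')\lesssim\rho_n(\delta)$.
\end{proposition}
This covers all mixtures of Gaussian kernels with bandwidths at least $\delta$.
\begin{proof}
It suffices to treat a single $\Sigma$. Replacing $h$ by $\Sigma h$ increases neither $C^s$ norms nor distances, so it is enough to check the hypotheses of Lemma \ref{Lchain} when $\Sigma$ is the identity. We prove two bounds.

\emph{The bound $T^\theta+\delta^{-d}/n$.} We have $\kappa_\delta(x)=\E\cos(\xi\cdot x/\delta)$ with $\xi\sim N(0,2I_m)$. Fix $\xi$, put $\omega=(1+|\xi|_1)/\delta$, and take $A$ from Lemma \ref{Lwave} with $L=\lceil C_0\omega+\varepsilon^{-1/s}\rceil$. Applying that lemma to $\xi\cdot h/(1+|\xi|_1)$ gives
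\[
\|(I-A)\cos(\xi\cdot h/\delta)\|_\infty\lesssim\omega\varepsilon.
\]
So Lemma \ref{Lchain} applies to the kernel $\cos(\xi\cdot x/\delta)$, with $v=0$ and $V\asymp1+|\xi|_1$. It bounds $\Cx$ for this kernel by a constant times $(1+|\xi|_1)^d(T^\theta+\delta^{-d}/n)$. Now average over $\xi$. If $s\le1$, then $\delta^{-d}/n\le T\le T^\theta$, and the proof is complete.

\emph{The bound $T^\theta+T^\beta$, for $s>1$.} Put $M=T^{-1/(2D+1)}$. Take $A$ from Lemma \ref{Lcrossing}, with $\ell$ the largest dyadic number such that $\ell^s\le\min\{\varepsilon,\delta M^{1-s}\}$. Since $p(s-1)=D$,
\[
\|A\|_{\mathrm{HS}}^2/n\lesssim T^\theta+TM^D=T^\theta+T^\beta.
\]
Lemma \ref{Lchain} applies with $V\asymp1$ and
\[
v\asymp(\ell^s/\delta)^{1/(s-1)}\le\min\{M^{-1},\ 2^{-j_1/(s-1)}\}.
\]
If $p<2$, its last term is $\lesssim\sqrt{T/M}=T^\beta$. If $p\ge2$, that term is at most $\sqrt v\,(j_1+1)\cdot\sqrt T\,2^{j_1(p/2-1)}$. Here $\sqrt v\,(j_1+1)\lesssim1$, and $\sqrt T\,2^{j_1(p/2-1)}\asymp T^\theta$ by \eqref{Ebalance}.
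\end{proof}

\section{Proofs}\label{Sproofs}
Multiplying $\delta$ by a constant changes $\rho_n(\delta)$ by at most a constant factor, and $\rho_n\asymp1$ on $I_{j_*}$. Hence
\begin{equation}\label{Ebins}
\bar\rho_n(k)\asymp\sum_{j=0}^{j_*}\tau(I_j)\rho_n(2^{-j}).
\end{equation}

\subsection{Upper bounds}
\begin{proof}[Proof of Theorem \ref{Tupper}(i) and (ii)]
For (i), fix $j<j_*$ and put $\delta=2^{-j}$. The class $\G_j$ is admissible. The feature map of $k_j$ satisfies $\|\Phi(x)-\Phi(x')\|^2\le2|x-x'|^2/\delta^2$. Moving each mechanism to a nearest point of $\G_j$ therefore shows that the infimum in \eqref{Eoracle} is $O(\varepsilon^2/\delta^2)=O(T^\theta)$. By Proposition \ref{Poffset}, $\hat\Pi_j$ has risk $O(\rho_n(2^{-j}))$ for the kernel $k_j$. For $j=j_*$, the zero estimate has risk at most $1=\rho_n(2^{-j_*})$.

Let $\Hk_j$ be the RKHS of $k_j$. The description of the RKHS of a sum of kernels \citep{aronszajn} gives
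\begin{equation}\label{Esum}
\Big\|\sum_j\tau(I_j)f_j\Big\|_\Hk^2\le\sum_j\tau(I_j)\|f_j\|_{\Hk_j}^2\qquad(f_j\in\Hk_j).
\end{equation}
Apply this to the estimation errors at each $z$, and use \eqref{Ebins}.

For (ii), we have $p<2$, so $\G$ is admissible at every scale. Proposition \ref{Poffset} gives $\Cx(\kappa_\delta,\G)\lesssim\rho_n(\delta)$ for all $\delta\ge n^{-1/p}$. The bound $\Cx\le8$ gives the same for smaller $\delta$. Integrate over $\tau$, and apply \eqref{Eoracle} with $\Pi=\Pi_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tupper}(iii)]
Fix $j<j_*$ and $\delta=2^{-j}$. We replace $\G_j$ by a class $\mathcal T$ with a tree structure.

\emph{The class.} Let $r$ be the largest dyadic number with $r^s\le\varepsilon$. Label each dyadic cube $Q$ of side $b\in[r,1]$ and corner $z_Q$ with a polynomial $\pi_Q$ of degree at most $q$ in $(z-z_Q)/b$, with coefficients in $b^s\mathbb Z^m$. We require the coefficients at the root to be at most $C$ in size. For any other cube, we require the coefficients of $\pi_Q-\pi_{\mathrm{parent}(Q)}$, in the variable of $Q$, to be at most $Cb^s$ in size. A labelling defines the function that equals $\pi_Q$ on each cube of side $r$. Let $\mathcal T$ be the set of these functions.

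For a large constant $C$, rounding the Taylor coefficients of $g\in\G$ gives a valid labelling, and hence an element of $\mathcal T$ within $O(\varepsilon)$ of $g$. Each label has $O(1)$ possible values given that of its parent. Truncating at side $b$ changes the function by $O(b^s)$. It follows that $\mathcal T$ is admissible. Moreover, every $h\in(\G\cup\mathcal T)-\mathcal T$ is bounded by $O(1)$ and satisfies
\begin{equation}\label{Edyadic}
\sup_Q|h-\pi_Q^h|\lesssim b^s\quad\text{for every dyadic cube $Q$ of side $b\le 1$},
\end{equation}
for some polynomial $\pi^h_Q$ of degree at most $q$. We take the cubes to be half-open. These properties pass to convex combinations, to $\Sigma h$, and to restrictions to coordinate lines.

Suppose that $s>1$, that $Q\subset Q'$, and that $Q'$ has side $b$. Telescoping and Markov's inequality for polynomials give
\begin{equation}\label{Etelescope}
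|\pi^h_Q-\pi^h_{Q'}|\lesssim b^s,\qquad|\nabla\pi^h_Q-\nabla\pi^h_{Q'}|\lesssim b^{s-1},\qquad|\nabla\pi_Q^h|\lesssim1\qquad\text{on }Q.
\end{equation}

\emph{Computation.} The surrogate loss is a squared Hilbert distance, minimised over the convex hull of a finite set of diameter at most $2$. After $n$ Frank--Wolfe steps, we have a law with at most $n+1$ atoms and optimisation error $O(1/n)$ \citep[Theorem 1]{jaggi}. Each step minimises an expression $\sum_if_i(g(Z_i))$ over $g\in\mathcal T$, where each $f_i$ is a combination of $O(n)$ kernel functions. This objective is a sum over the leaves, and the constraints link only parents and children. There are $O(r^{-d})=O(n)$ nodes, each with $n^{O(1)}$ possible labels. Dynamic programming therefore performs each step in polynomial time.

\emph{Risk.} By \eqref{Eoracle} and \eqref{Esum}, it remains to prove both bounds of Proposition \ref{Poffset} for $\mathcal T$, up to powers of $\log n$.

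For the first bound, let $\ell$ be the largest dyadic number at most $\min\{\delta,r\}$, and let $K=\lceil\log_2n\rceil$. Let $A$ project onto piecewise polynomials of degree $qK$ in each variable on the grid of side $\ell$. The Legendre basis shows that $\|A\|_{\infty\to\infty}\lesssim K^d$, and we have $\|A\|_{\mathrm{HS}}^2\lesssim(K/\ell)^d$. On a grid cube, $\pi_Q^h/\delta$ has oscillation $O(1)$. This follows from \eqref{Etelescope} if $s>1$, and $\pi_Q^h$ is constant if $s\le1$. Since $|\kappa_1(x+iy)|\le e^{|y|^2}$, Cauchy's estimate shows that $\kappa_\delta(\pi_Q^h)$ is within $O(2^{-K})$ of a polynomial of degree $qK$. Hence $\|\Res h\|_2\lesssim\varepsilon/\delta+1/n\lesssim\varepsilon/\delta$. Lemma \ref{Lchain}, with $v=0$ and $V\asymp K^d$, gives $\Cx\lesssim K^d(T^\theta+\delta^{-d}/n)$.

For the second bound, let $s>1$. It suffices to prove Lemma \ref{Lcrossing} under \eqref{Edyadic}, with an extra factor $(\log n)^{O(1)}$, when $\ell^{-d}\lesssim n$. Reduce to $d=1$, and replace $h$ by $\pi_Q^h$ on each grid interval, at a cost of $O(t)$. The proof of \eqref{Elocal} is unchanged, so only \eqref{Ecount} needs a new argument.

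As before, a counted interval $Q$ contains a marked point at which some coordinate of $\pi_Q^h$ has modulus at most $2a\delta$ and slope at least $\sigma$ in modulus. Fix the coordinate. By \eqref{Etelescope}, we may assume that $\sigma\lesssim1$. Let $b_0\le1$ be a dyadic number that is a sufficiently small multiple of $\sigma^{1/(s-1)}$. The right side of \eqref{Ecount} is of order $a\ell/(\lambda b_0)$, so we may assume that $b_0\ge a\ell/\lambda$.

Let $Q'$ be a dyadic interval of length $b\in[\ell,b_0]$. By \eqref{Etelescope}, at the marked points of the grid intervals in $Q'$, the chosen coordinate of $\pi^h_{Q'}$ has modulus $O(a\delta+b^s)$ and slope at least $\sigma/2$ in modulus. This polynomial has bounded degree, so those points lie in $O(1)$ intervals of length
\[
O\big((a\delta+b^s)/\sigma\big)=O\big(a\ell/\lambda+b_0(b/b_0)^s\big).
\]
Apply this successively at the lengths $b_0$ and $b_i=b_02^{-\lceil s^i\rceil}$ for $i\ge1$, stopping when the next length is below $a\ell/\lambda$. Each step multiplies the number of intervals by $O(1)$, and there are $O(1+\log\log(2n))$ steps. So the marked points lie in $\lesssim(\log n)^{O(1)}/b_0$ intervals of length $O(a\ell/\lambda)$. This is \eqref{Ecount} with the extra factor.
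\end{proof}

\begin{proof}[Proof of Corollary \ref{Ccriteria}]
For the MCMD, substitute the estimates \eqref{Ems} and use the triangle inequality. The densities of $Z$ and $Z'$ are comparable, so both errors are controlled in $L^2(P_Z)$.

The kernel $k\otimes k'$ is a mixture of the products $\kappa_\delta\otimes\kappa_{\delta'}$. Group these by the interval $I_j$ that contains $\min(\delta,\delta')$. Proposition \ref{Poffset} covers each group with $j<j_*$. The proof of Theorem \ref{Tupper}(i) then gives an estimate of $F_{XY|Z}$ with risk at most a constant times
\[
\iint\rho_n(\min(\delta,\delta'))\,\tau(d\delta)\,\tau'(d\delta')\le\bar\rho_n(k)+\bar\rho_n(k').
\]
By \eqref{Esum}, all the estimates have norm at most one. Hence the error of the plug-in HSCIC at $z$ is at most the sum of the three embedding errors.
\end{proof}

\subsection{Lower bounds}
From now on, $Z$ is uniform. Under any prior, the Bayes estimate of the CME is the embedding of the posterior mean of the conditional law. That posterior mean does not depend on the kernel. Consequently, \emph{the Bayes risk is linear in the kernel}.

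\begin{proposition}\label{Plower}
There is a continuous function $\phi:(0,\infty)\to(0,\infty)$, depending only on $s$ and $d$, with the following property. For all $n$ and $\delta\le1$, there is a prior on $\mathcal P_s$ whose Bayes risk for $\kappa_{b\delta}$ is at least $\phi(b)\rho_n(\delta)$ for every $b>0$.
\end{proposition}
\begin{proof}
Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$. Fix a nonzero $\Psi\in C_c^\infty((0,1))$ such that $\psi=\Psi^{(d+1)}$ satisfies $|\psi|\le\frac12$. Fix a smooth $1$-periodic $\gamma:\R\to[0,1]$ with $\gamma'=1$ on $[0,\frac12]$. We will choose a large constant $L_0$, and then a small constant $c\le\min\{\frac12,2^{-s},(dL_0)^{-1}\}$. Put $\delta_0=c\delta/2$.

The construction has dyadic parameters $2r\le R\le1$, integers $S,J\ge1$, and an amplitude $\eta\in(0,1]$. With $N=S^d$, we require
\begin{equation}\label{Econditions}
\delta_0\eta\le cr^s,\qquad\delta_0J\le cR^s,\qquad(S-1)R/r\le cJ,\qquad n\eta^2r^d\le cN^2J.
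\end{equation}

\emph{Step 1: the mechanisms.} For each of the $N$ slopes $l\in L_0\{0,\dots,S-1\}^d$, put
\[
b_l(z)=\frac Rr\sum_{j=1}^dl_j\gamma(z_j/R)\in[0,J].
\]
Let $\mathcal Q$ consist of the $(2r)^{-d}$ dyadic cubes of side $r$ on which every $z_j/R$ lies in $[0,\frac12]$ modulo one. On such a cube, $b_l$ is affine with gradient $l/r$. Let $\chi_Q$ be $\chi$ rescaled to $Q$. Draw independent uniform signs $\sigma_{Q,l,j}$, indexed by $Q\in\mathcal Q$, the slopes $l$, and $0\le j<J$.

For $|\alpha|\le1$, let $H(\cdot,\alpha)$ be the quantile function of the density $1+\alpha\psi$ on $[0,1]$. It is smooth in both arguments, and $H(u,0)=u$. Given the signs, we define $G$ as follows. All coordinates but the first are zero. With probability $\frac12$, the first coordinate is a constant, uniform on $[0,2J\delta_0]$. Otherwise, we draw $l$, $j$ and $U\in[0,1]$ independently and uniformly, and the first coordinate is
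\[
z\mapsto\delta_0\Big[b_l(z)+j+H\Big(U,\ \eta\sum_Q\sigma_{Q,l,j}\chi_Q(z)\Big)\Big].
\]
For $0\le i\le q+1$, the derivatives of order $i$ of $\delta_0(b_l+j+U)$ are $O(\delta_0JR^{-i})$. Those of the remaining part $\delta_0(H-U)$ are $O(\delta_0\eta r^{-i})$. Thus $\|G\|_{C^s}\lesssim\delta_0JR^{-s}+\delta_0\eta r^{-s}\le2c$, and $G\in\G$ when $c$ is small.

Let $y$ denote the first coordinate of $X/\delta_0$. Its conditional density is affine in the signs:
\begin{gather*}
f_\sigma(y\mid z)=\frac{\mathbf 1_{[0,2J]}(y)}{4J}+\frac1{2NJ}\sum_l\Big[\mathbf 1_{[0,J]}(y-b_l(z))+\eta\sum_{Q,j}\sigma_{Q,l,j}\,w_{Q,l,j}(z,y)\Big],\\
\text{where}\quad w_{Q,l,j}(z,y)=\chi_Q(z)\,\psi(y-b_l(z)-j).
\end{gather*}

\emph{Step 2: the signs cannot be recovered.} The density is supported on $[0,2J]$ and is at least $1/(4J)$ there. Changing one sign $\sigma_\iota$ changes it by $\pm\eta w_\iota/(NJ)$. So the $\chi^2$ divergence between the two laws of $(Z,X)$ is at most $\eta^2r^d/(N^2J)$. By \eqref{Econditions} and Pinsker's inequality, the two laws of the sample are within $\frac12$ in total variation. Any guess of $\sigma_\iota$ is therefore wrong with probability at least $\frac14$. Writing $\alpha=\sigma-\E[\sigma\mid\text{data}]$, we obtain $\E\alpha_\iota^2\ge\frac14$ for every index $\iota$.

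\emph{Step 3: almost orthogonality.} We claim that, for every real array $\alpha$, the function $W=\sum_\iota\alpha_\iota w_\iota$ satisfies
\begin{equation}\label{Eriesz}
\|W\|_2^2\asymp r^d|\alpha|^2,\qquad\|\partial_yW\|_2^2\lesssim r^d|\alpha|^2.
\end{equation}
Different cubes give disjoint supports, so consider one cube and rescale it to the unit cube. There $W=\sum_l\chi(z)u_l(y-l\cdot z)$, where $u_l$ is a translate of $\sum_j\alpha_{l,j}\psi(\cdot-j)$. The diagonal terms of $\|W\|_2^2$ are $\|\chi\|_2^2\|\psi\|_2^2|\alpha_l|^2$. By Plancherel's theorem in $y$, the term for $l\ne l'$ is bounded by a constant times
\[
\int|\hat u_l(\xi)|\,|\hat u_{l'}(\xi)|\,\big|\widehat{\chi^2}(\xi(l-l'))\big|\,d\xi
\lesssim|l-l'|^{-d-1}\int\frac{|\hat u_l(\xi)|}{|\xi|^{d+1}}\,|\hat u_{l'}(\xi)|\,d\xi .
\]
Now $|\hat u_l(\xi)|/|\xi|^{d+1}$ is the modulus of the Fourier transform of $\sum_j\alpha_{l,j}\Psi(\cdot-j)$. So the last integral is $O(|\alpha_l||\alpha_{l'}|)$. Since $\sum_{l'\ne l}|l-l'|^{-d-1}\lesssim L_0^{-d-1}$, the diagonal dominates when $L_0$ is large. The same calculation with $\psi'$ and $\Psi'$ bounds $\|\partial_yW\|_2$. This proves \eqref{Eriesz}.

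\emph{Step 4: the Bayes risk.} Take $\alpha$ from Step 2. The difference between $f_\sigma$ and its posterior mean is $\eta W/(2NJ)$. Let $\hat W$ be the Fourier transform in $y$. By \eqref{Eriesz} and Markov's inequality, half of $\iint|\hat W(z,\xi)|^2d\xi\,dz$ comes from a fixed bounded range of $\xi$. In the variable $y$, the kernel $\kappa_{b\delta}$ has bandwidth $2b/c$. On that range, its Fourier transform is bounded below by a positive continuous function of $b$. Up to such a function, the Bayes risk is therefore at least
\begin{equation}\label{Ebayes}
\frac{\eta^2}{N^2J^2}\,r^d\,\E|\alpha|^2\gtrsim\frac{\eta^2}{NJ}.
\end{equation}

\emph{Step 5: the parameters.} Put $T_0=\delta_0^{-p}/n\asymp T$. First take $S=J=R=1$. Let $r$ be the largest dyadic number at most $\min\{\delta_0^{1/s},(\delta_0^2/n)^{1/(2s+d)}\}$, and let $\eta=cr^s/\delta_0$. Then $r\le\frac12$, \eqref{Econditions} holds, and \eqref{Ebayes} is of order $\min\{1,T_0^\theta\}$. This suffices if $s\le1$ or $T_0\ge1$.

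Now suppose that $s>1$ and $T_0<1$. Put
\[
M=\min\{\delta_0^{-1},\ T_0^{-1/(2D+1)}\}\ge1,\qquad J=\lceil cM/2\rceil,
\]
so that $\delta_0J\le c$. Let $r$ be the largest dyadic number with $r^s\le\delta_0$, and $R$ the smallest with $cR^s\ge\delta_0J$. Then $2r\le R\le1$ and $R/r\asymp M^{1/s}$. Take
\[
S=1+\lfloor cJr/R\rfloor\asymp M^{1-1/s},\qquad\eta=2^{-s}c\min\{1,N^2JT_0\}^{1/2}.
\]
Since $r^s\ge2^{-s}\delta_0$ and $nr^d\le1/T_0$, \eqref{Econditions} holds. We have $N\asymp M^D$ and $J\asymp M$, so \eqref{Ebayes} is of order
\[
\min\{M^{-D-1},\ M^DT_0\}=M^DT_0=\min\{\delta_0^{-d}/n,\ T_0^\beta\}.
\]
The better of the two choices of parameters gives the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tgauss}]
Apply Theorem \ref{Tupper}(i) with $\tau$ the point mass at $\delta$, and Proposition \ref{Plower} with $b=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tradial}]
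The upper bound is Theorem \ref{Tupper}(i). Since $j_*\lesssim\log n$, the lower bound follows from \eqref{Ebins} once we show that
\begin{equation}\label{Emax}
\Mn(k)\gtrsim\tau(I_j)\rho_n(2^{-j})\qquad(0\le j\le j_*),
\end{equation}
with a constant that may depend on $k$. For $0<j<j_*$, use Proposition \ref{Plower} with $\delta=2^{-j}$ and $b\in(1,2]$, and the linearity of the Bayes risk. For $j=0$, use $\delta=1$, with $b$ in a compact set that carries half of $\tau(I_0)$.

For $j=j_*$, partition $\mathcal Z$ into cubes of side $r=1/\lceil(2n)^{1/d}\rceil$. Take the single mechanism $cr^s\sum_Q\sigma_Q\chi_Q\,e_1$, where $e_1$ is the first coordinate vector, $c$ is small, and the signs are independent and uniform. A given cube $Q$ contains no observation with probability at least $\frac12$. On that event, its sign remains uniform given the data. The posterior variance of the CME at $z\in Q$ is then
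\[
\frac12\int\big[1-\kappa_\delta(2cr^s\chi_Q(z)e_1)\big]\,\tau(d\delta).
\]
On $I_{j_*}$ we have $\delta\lesssim n^{-1/p}\asymp r^s$. So this variance is $\gtrsim\tau(I_{j_*})$ on a fixed proportion of $Q$, which proves \eqref{Emax}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmatern}]
Here $\tau(I_j)\asymp2^{-2\nu j}$ for $0\le j\le j_*$. By Theorem \ref{Tupper}(i), \eqref{Ebins} and \eqref{Emax}, $\Mn(k)$ lies, up to constants, between the maximum and the sum of
\[
\delta^{2\nu}T^\theta+\delta^{2\nu}\min\{\delta^{-d}/n,\ T^\beta\}
\]
over dyadic $\delta\in[n^{-1/p},1]$.

The first term is a power function of $\delta$, with values $n^{-a_1}$ and $n^{-a_3}$ at the endpoints. If $s\le1$, it dominates the second term. In that case $a_2=(2\nu+1)/(d+1)$ is a proper weighted average of $2\nu/d\ge a_3$ and $1>a_1$, so $a_2>\min\{a_1,a_3\}$.

If $s>1$, the second term is a power function on each side of $\delta_*=n^{-1/(d+D+1)}$. Its values at $1$, $\delta_*$ and $n^{-1/p}$ are $n^{-1}$, $n^{-a_2}$ and $n^{-a_3}$.

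In both cases the maximum is of order $n^{-a}$, and the sum has $O(\log n)$ terms. Suppose that only one of $a_1,a_2,a_3$ equals $a$. Since $a<1$, every piece with an endpoint value $n^{-a}$ is a geometric progression with a fixed ratio different from one. The other pieces are smaller by a power of $n$. So the sum is $O(n^{-a})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlinear}]
Let $\Lambda$ be the spectral measure of $k$. The map $k(x,\cdot)\mapsto(\xi\mapsto e^{i\xi\cdot x})$ extends to a linear isometry of $\Hk$ into $L^2(\Lambda;\mathbb C)$. We use only responses of the form $xe_1$ with $|x|\le1$. Fix $z$, $\xi$ and $Z_1,\dots,Z_n$. An additive estimator then has the form $\sum_jf_j(x_j)$, and its target is $\E[e^{i\xi_1x}\mid Z=z]$.

We compare two experiments. In the first, the mechanism is a random constant, uniform on $[-1,1]$. Write $f_j=\mu_j+\bar f_j$, where $\mu_j$ is the mean of $f_j$ on $[-1,1]$, and put $\mu=\sum_j\mu_j$. The conditional mean squared error, which we may assume to be finite, is
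\[
u_0=\frac12\sum_j\|\bar f_j\|_{L^2[-1,1]}^2+\Big|\mu-\frac{\sin\xi_1}{\xi_1}\Big|^2.
\]
In the second, all observations share one mechanism $x=\alpha+b\cdot Z$. The pair $(\alpha,b)$ is drawn from a fixed smooth prior density $\pi$, supported in $\{|\alpha|\le\frac12,\ |b|_1\le\frac12\}$. Let $u_1$ be the conditional mean squared error, averaged over this prior. All these mechanisms belong to $\G$.

Multiply the error in the second experiment by $e^{-i\xi_1(\alpha+b\cdot z)}$, and integrate against $\pi$. Substituting $x=\alpha+b\cdot Z_j$ in the $j$th term gives
\[
1\le\sqrt{u_1}+|\mu|+\sum_j\int_{-1}^1|\bar f_j(x)|\,\Big|\int\pi(x-b\cdot Z_j,b)\,e^{i\xi_1b\cdot(Z_j-z)}\,db\Big|\,dx .
\]
Integration by parts shows that the inner integral is $O((1+|\xi_1||Z_j-z|)^{-d})$. Suppose that $|\xi_1|\ge\omega\ge2$. Then $|\mu|\le\sqrt{u_0}+\frac12$, and the Cauchy--Schwarz inequality gives
\[
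u_1+(1+\Theta)u_0\gtrsim1,\qquad\text{where}\quad\Theta=\sum_j(1+\omega|Z_j-z|)^{-2d}.
\]
Since $\E\Theta\lesssim n\omega^{-d}$, we have $\Theta\lesssim n\omega^{-d}$ with probability at least $\frac12$. Let $\mathfrak r$ be the worst-case risk of the estimator. Integrating over the $Z_j$, $z$ and $\xi$, we obtain
\begin{equation}\label{Eadditive}
\mathfrak r+(1+n\omega^{-d})\int_{|\xi_1|\ge\omega}\int_{\mathcal Z}\E u_0\,dz\,\Lambda(d\xi)\gtrsim\Lambda(|\xi_1|\ge\omega).
\end{equation}
The double integral is at most $\mathfrak r$. For $\kappa_\delta$, take $\omega=2/\delta$. The right side is then a positive constant, which gives (i). For the Mat\'ern kernel, $\Lambda(|\xi_1|\ge\omega)\asymp\omega^{-2\nu}$, and $\omega=2n^{1/d}$ gives (ii).

With scalar weights, $f_j(x)=W_je^{i\xi_1x}$. Writing $\varsigma=(\sin\xi_1/\xi_1)^2$, we have
\[
u_0=(1-\varsigma)\sum_jW_j^2+\varsigma\Big(\sum_jW_j-1\Big)^2.
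\]
Both $\varsigma$ and $1-\varsigma$ have positive $\Lambda$-integrals, so $\sup_\xi u_0\lesssim\int u_0\,d\Lambda$. The double integral in \eqref{Eadditive} is therefore $O(\omega^{-2\nu}\mathfrak r)$. It follows that $\mathfrak r\gtrsim\min\{\omega^{-2\nu},\omega^d/n\}$, and $\omega=2n^{1/(2\nu+d)}$ gives (iii).
\end{proof}

\end{document}
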